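# Online Learning with Unknown Linear Composite Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit problem with a linear composite loss, an adversary assigns a value to each of $k$ actions on every round. The player observes and pays a fixed weighted sum of the values of his last $m+1$ actions. Dekel, Ding, Koren and Peres solve this problem by inverting the sum, which requires exact knowledge of its coefficients. We ask what happens when the adversary chooses the coefficients and hides them. The best available regret bound for this setting was $O(\sqrt{mkT})$. We prove that the minimax regret is $\Theta(\sqrt{(k+m\log k)T})$ once $T$ exceeds a fixed polynomial in $k$ and $m$. Hidden coefficients are therefore exactly as costly as a feedback delay of $m$ rounds. The lower bound holds even if all coefficients are positive, a case in which an informed player has regret $\Theta(\sqrt{kT})$.

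## 1 Introduction

Consider a game of $T$ rounds between a randomized player with $k\ge2$ actions and an oblivious adversary. In advance, the adversary fixes *value functions* $\ell_1,\dots,\ell_T:[k]\to[0,1]$, and we put $\ell_t\equiv0$ for $t\le0$. On round $t$ the player picks an action $X_t$, whose value is $v_t=\ell_t(X_t)$. In the *composite loss* model of Dekel et al. (2014), he pays a function of his last $m+1$ values. We study the linear case, where the loss is
$$
Y_t=f_t(X_{1:t})=a_0v_t+a_1v_{t-1}+\dots+a_mv_{t-m},\qquad a_j\ge0,\quad \sum_j a_j\le1 .
$$
Here $m\ge1$, and $Y_t$ is the only feedback. Performance is measured by the policy regret (Arora et al., 2012),
$$
R=\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in[k]}\sum_{t=1}^T f_t(x,\dots,x).
$$

**Known coefficients.** Dekel et al. assume that the player knows the combining function. They show that the minimum and the maximum lead to $\widetilde\Theta(T^{2/3})$ regret, while linear functions allow $O(\sqrt{mTk\log k})$ regret. Their linear strategy solves for the values recursively. If $a_d$ is the first nonzero coefficient, each value is recovered $d$ rounds late, and the game becomes a bandit problem with delay $d$. The minimax regret of that problem is $\Theta(\sqrt{(k+d\log k)T})$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). The recursion can amplify an error in the coefficients exponentially, so it needs their exact values.

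**Anonymous feedback.** Cesa-Bianchi et al. (2022) let the adversary spread each value over $m+1$ rounds in a different way every time. They achieve $O(\sqrt{mkT})$ regret and show that this is optimal in their model, up to a logarithmic factor. Wang et al. (2021) treat the case of unknown $m$. If the pieces of each value are reported separately, the cost of $m$ is again additive (Bar-On and Mansour, 2024).

**Unknown coefficients.** The coefficients describe how the effect of an action unfolds over time. It is reasonable to expect this profile to be stable, and less reasonable to expect the player to know it. We call a player *blind* if he knows $k,m,T$ but not $a$. The results above place his minimax regret between $\sqrt{(k+m\log k)T}$ and $\sqrt{mkT}$. Does hiding the coefficients make the feedback as bad as anonymous feedback? To our knowledge this question has not been studied.

We show that it does not. Our main result (Theorem 1) is a blind strategy with expected regret
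$$
O\big(\sqrt{(k+m\log k)T}\big)+\mathrm{poly}(k,m)
$$
against all coefficients and values. For $m=k$, this improves the leading term from $k\sqrt T$ to $\sqrt{kT\log k}$. Theorem 2 gives a matching lower bound that uses only strictly positive coefficients. For such coefficients $d=0$, and an informed player attains $O(\sqrt{kT})$ (Audibert and Bubeck, 2009). So ignorance of the coefficients has a real price, but the price is additive.

**Related techniques.** Probing a filter with sinusoids or random signs is classical in system identification (Ljung, 1999). Liang and Recht (2023) use random signs to estimate carryover effects. Those methods rely on knowing the filter's input, whereas our input consists of hidden adversarial values. Recovering a filter from higher moments of its output is the idea behind blind equalization (Shalvi and Weinstein, 1990), where the input is assumed to be i.i.d. Gan (2026) compares pairs of actions within blocks and controls the variance by Fourier analysis, for bandits with switching costs. We credit the online learning tools that we use in Section 2.

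**Organization.** Section 2 collects three facts about mirror descent. Section 3 presents the blind strategy and its analysis. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Mirror Descent with Signed Losses

The lemmas in this section are variants of known results, and we include short proofs. They hold for every sequence of vectors $g_1,g_2,\dots$ and every prefix of it. We write $e_x$ for a standard basis vector.

Let $\psi$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\psi'(0+)=-\infty$. Assume that $\psi''$ is positive and nonincreasing, and that $\psi''(2x)\ge\psi''(x)/4$. Put $\Psi(p)=\sum_x\psi(p(x))$, and let $D$ be its Bregman divergence. *Mirror descent with floor $\phi\ge0$* starts at the uniform distribution $p_1$. It takes $p_{b+1}$ to minimize $\langle p,g_b\rangle+D(p,p_b)$ over distributions whose entries are at least $\phi$.

**Lemma 1.** *If $|g_b(x)|\le p_b(x)\psi''(p_b(x))/4$ for all $b,x$, then every distribution $y$ with entries at least $\phi$ satisfies*
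$$
\sum_b\langle p_b-y,g_b\rangle\le\Psi(y)-\Psi(p_1)+2\sum_{b,x}\frac{g_b(x)^2}{\psi''(p_b(x))}.
$$

*Proof.* The usual telescoping bound is $D(y,p_1)+\sum_b[\langle p_b-p_{b+1},g_b\rangle-D(p_{b+1},p_b)]$, and $D(y,p_1)=\Psi(y)-\Psi(p_1)$. One coordinate of the bracket has the form $F(s)=g(p-s)-D(s,p)$. This function is concave and $F'(2p)\le|g|-p\psi''(p)/4\le0$, so we may assume $s\le2p$. There $D(s,p)\ge\psi''(p)(s-p)^2/8$, which gives $F(s)\le2g^2/\psi''(p)$. ∎

The next lemma removes the need to know the scale of the losses. It combines the regularizer of Audibert and Bubeck (2009) with doubling, as in Cesa-Bianchi et al. (2007).

**Lemma 2.** *There is a learner on $k$ actions, requiring no information about the size of the $g_b$, that satisfies $\sum_{b\le B}\langle p_b-e_x,g_b\rangle\le70s_B$ for all $B,x$, where*
$$
s_B=\Big(\sqrt k\sum_{b\le B}\sum_{x'} p_b(x')^{3/2}g_b(x')^2\Big)^{1/2}+\sqrt k\max_{b\le B}\|g_b\|_\infty .
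$$

*Proof.* Work in epochs. If an epoch starts when the quantity above equals $s$, run a fresh mirror descent with $\psi(x)=-32s\sqrt{x/k}$ and floor $0$. If $s=0$, play uniformly. End the epoch at the first $b$ with $s_b>2s$.

Before this step we have $\|g_b\|_\infty\le2s/\sqrt k$, so Lemma 1 applies and gives regret at most $32s+s$. The ending step costs at most $2s_b$, and $s_b$ is the parameter of the next epoch. The parameters at least double, and summing over epochs gives the claim. ∎

We will also combine sixteen learners. A learner that is rarely followed receives little feedback, so the master must compensate it. The following construction follows Agarwal et al. (2017) and the hedged master of Foster et al. (2020).

**Lemma 3.** *Let $\beta>0$ and $T\ge30$. There is a master that produces distributions $w_b$ on sixteen options, with entries at least $1/T$, and has the following property. Suppose $|g_b(c)|\le\beta w_b(c)^{-2/3}$ for all $b,c$. Fix $c$, let $y$ put mass $1/T$ on each other option and the rest on $c$, and let $\rho=\max_b1/w_b(c)$. Then*
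$$
\sum_b\langle w_b-y,g_b\rangle\le O(\beta)+\frac1{2\beta}\sum_{b,c'}w_b(c')^{5/3}g_b(c')^2-\frac\beta2\rho^{2/3}.
$$

*Proof.* Put $\rho_0(c')=0$ and $\rho_b(c')=\max_{b'\le b}1/w_{b'}(c')$. Define the bonus $r_b=\beta(\rho_b^{2/3}-\rho_{b-1}^{2/3})$ coordinatewise. Run mirror descent on $g_b-r_b$ with $\psi(x)=-36\beta x^{1/3}$ and floor $1/T$. Here $\psi''(x)=8\beta x^{-5/3}$.

A coordinate of $r_b$ is nonzero only where $w_b=1/\rho_b$. Hence $r_b\le\beta w_b^{-2/3}$, and Lemma 1 applies. Its last sum has terms at most $w_b^{5/3}g_b^2/(2\beta)+w_br_b/2$. In each coordinate,
$$
\sum_bw_br_b\le\beta\int_0^\infty\min(1,1/x)\,d(x^{2/3})=3\beta .
$$
Finally, $\sum_b\langle y,r_b\rangle\ge\beta\rho^{2/3}/2$. Rearranging gives the claim. ∎

## 3 Unknown Coefficients Cost at Most a Delay

We begin with an informal sketch. The player cannot simply estimate $a$ first. When the actions have similar values, his switches hardly affect the feedback, which is dominated by a common signal that the adversary controls.

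Instead he uses the fact that a sinusoid is an eigenvector of every linear filter. If he alternates between two actions at frequency $\omega$, their difference in value appears in the feedback at that frequency, multiplied by a single unknown complex gain. The common signal at that frequency is multiplied by the same gain, and it cannot be strong at most frequencies. A random $\omega$ therefore gives a comparison whose relative noise does not grow with $m$.

A scale-free learner makes the modulus of the gain irrelevant. For its phase we try four guesses. Slow alternation has a known gain but $m$ times the variance, so we use it mainly to choose among a constant number of guesses. This is why $k$ and $m$ enter additively.

Such comparisons hold one pair of actions for many rounds. That inflates the variance if the differences between actions are correlated in time. However, these very correlations reveal the filter. The player looks for them in rare *surveys*. If he finds them, he builds an approximate inverse of the filter and uses it for the rest of the game.

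### 3.1 The Strategy

Replacing $(a,\ell)$ by $(a/s,s\ell)$, where $s=\sum_ja_j>0$, changes no loss. We therefore assume $\sum_ja_j=1$. Every value except the last $m$ is then paid in full, so
$$
R\le m+\sum_{t=1}^T\big(v_t-\ell_t(x^*)\big),\tag{1}
$$
where $x^*$ attains the minimum in the definition of $R$. By padding $a$ with a zero, we assume $m\ge2$.

We also assume $T\ge(km)^C$ for a large absolute constant $C$, since otherwise $R\le(km)^C$. Every polynomial in $k,m,\log T$ that appears below is then at most $T^{0.01}$. All constants in $O(\cdot)$ are absolute. Set
$$
n=m^8,\qquad\gamma=T^{-1/4},\qquad\beta=\sqrt{(k+m)T}.
$$

**Blocks.** The first stage is played in blocks of $n$ rounds. Within a block we number the rounds $1,\dots,n$, so other indices refer to the neighboring blocks. Let $L_b(x)$ be the total value of action $x$ in block $b$.

At the start of a block the player draws two actions $I,J$ and signs $S_1,\dots,S_n$. He plays $I$ when $S_t=1$ and $J$ otherwise. Thus
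$$
v_t=\mu_t+\tfrac12S_t\Delta_t,\qquad\mu_t=\tfrac12\big(\ell_t(I)+\ell_t(J)\big),\qquad\Delta_t=\ell_t(I)-\ell_t(J).
$$

**Channels.** There are four ways to draw the signs and form a comparison $Z$.

Channel $0$ is the *slow channel*. The signs are constant on segments of $m$ rounds, and are independent and uniform across segments. The output is
$$
Z=2\sum_{l=1}^{n/m}S_{lm}\sum_{t=(l-1)m+1}^{(l+1)m}Y_t .
$$

Channels $j=1,2,3$ are *tones*. Their frequencies $\omega_j$ are drawn independently and uniformly from $[0,2\pi)$, once, before the game. In each block the player draws a uniform phase $\varphi$, and then independent signs with means $\cos(\omega_jt+\varphi)$. Let $U(\zeta)=m^{-3}\sum_{l=0}^{m^3-1}\zeta^l$ and write $U(\zeta)^m=\sum_lh_l\zeta^l$. The output is
$$
Z=4e^{-\mathrm i\varphi}\sum_{t=1}^{n+m^4}\sum_lh_l\,e^{-\mathrm i\omega_j(t-l)}\,Y_{t-l}.
$$

**Learners.** For each pair $c=(j,\xi)$, with $j$ a channel and $\xi\in\{\pm1,\pm\mathrm i\}$, the player runs a learner from Lemma 2, with distribution $p_b^c$. He also runs the master from Lemma 3 on these sixteen learners. Define
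$$
\bar p_b^c=(1-\gamma)p_b^c+\gamma/k,\qquad\pi_b=\sum_cw_b(c)\bar p_b^c .
$$
With probability $1-\gamma$, block $b$ is a *comparison*. The player draws $\hat c\sim w_b$, then $I\sim\bar p_b^{\hat c}$, and independently $J\sim\pi_b$ and a uniform channel $j$. The updates are:

- each learner $(j,\xi)$ receives $\mathrm{Re}(\bar\xi Z)\,e_I/\pi_b(I)$;
- if $j=0$, the master receives $Z\,e_{\hat c}/w_b(\hat c)$;
- in all other cases a learner or the master receives the zero vector.

The output of block $b$ is known only during block $b+1$. Following the round-robin device of Weinberger and Ordentlich (2002), which Dekel et al. also use, we keep three copies of the master and learners. Block $b$ is run by copy $b\bmod3$, and the symbols $p_b^c,w_b$ refer to that copy.

**Surveys.** The player *tracks* 34 sequences of distributions $\nu=(\nu_b)$. They are the uniform distribution, $\pi_b$, each $p_b^c$, and each $\tilde p_b^c\propto\sqrt{p_b^c}$.

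With probability $\gamma$, block $b$ is a *survey*. The player picks a tracked $\nu$ uniformly, draws $I\sim\nu_b$, sets $J=1$, and uses independent uniform signs. Put
$$
\Sigma=\sum_{t=1}^{n+m}Y_t,\qquad W_{0,t}=S_t,\qquad W_{u,t}=S_tS_{t+u}\Sigma\quad(1\le u<n).
$$
For each $\nu$, each $0\le u<n$, and each $-m\le l\le u+2m$, he maintains
$$
y_l=\sum_{\text{surveys of }\nu}\ \sum_{t=1}^{n-u}W_{u,t}Y_{t+l},\qquad\hat\Gamma=\frac12\sum_{l=0}^{u+m}y_l .
$$
At the start of block $b$, these sums cover the blocks up to $b-2$. The test *fires* if $|\hat\Gamma|\ge T^{0.45}$ for some $(\nu,u)$.

Let $N=\lfloor T/n\rfloor-1$. Let $\tau$ be the first block $b\le N$ at whose start the test fires, with $\tau=N+1$ if there is none.

**Decoding.** If the test fires, the first stage ends. Let $H$ be the $2m\times2m$ lower shift matrix. For the pair $(\nu,u)$ that fired, the player computes the $m\times2m$ matrix
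$$
\hat A=\hat\Gamma^{-1}\,(y_{m+i-s})_{i\le m,\,s\le2m}\;(\mathrm{Id}+H^u)^{-1}.
$$
With $\hat A^+$ its pseudoinverse, he decodes the value of round $t$ as
$$
z_t=\frac1{2m}\sum_{s=1}^{2m}\Big(\hat A^+\,(Y_{t-s+m+1},\dots,Y_{t-s+2m})^\top\Big)_s .
$$
The second stage uses blocks of $2m$ rounds, assigned in turn to three copies of mirror descent with floor $(64m^2)^2/T$ and
$$
\psi(x)=-4\sqrt{Tx}+\sqrt{mT/\log k}\;x\log x .
$$
This is the hybrid regularizer of Zimmert and Seldin (2020). Within a block, actions are drawn independently from the current distribution $p$. The copy then receives the vector $G=\sum_{t\in\text{block}}z_te_{X_t}/p(X_t)$. If any step is undefined, the player plays arbitrarily from then on.

**Theorem 1.** *There is an absolute constant $C$ such that, for all coefficients and all values, this blind strategy satisfies*
$$
\mathbb E[R]\le C\sqrt{(k+m\log k)T}+(km)^C .
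$$

### 3.2 Analysis

For the analysis, imagine that the first stage continues through block $N+1$ regardless of the test. This run agrees with the real one before block $\tau$. Let $\mathcal F_b$ be generated by the frequencies and everything that happens before block $b$. The event $\{b<\tau\}$ belongs to $\mathcal F_b$.

The distributions used in block $b+1$ were last updated with the output of block $b-2$, so they are $\mathcal F_b$-measurable. This gives a fact that we use repeatedly:

> $(\star)$ Given $\mathcal F_b$, the values $v_t$ in the blocks adjacent to $b$ are independent of the random choices made in block $b$.

Let $P(\zeta)=\sum_ja_j\zeta^j$. The *gains* of the channels are $\alpha_0=1$ and $\alpha_j=P(e^{-\mathrm i\omega_j})$. Call a tone *usable* if $e^{-\mathrm i\omega_j}$ is at distance at least $2/m^2$ from every root of $P$. Channel $0$ is always usable, and we set $\omega_0=0$.

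For a sequence $F$ on a block, write $\widehat F(\vartheta)=\sum_{t=1}^nF_te^{-\mathrm i\vartheta t}$. Let $\Delta_b^x$ be the sequence $\ell_t(x)-\ell_t(1)$ on block $b$. Define
$$
\mathcal E_{b,j}(x)=\sum_{\vartheta\in\{0,\omega_j,2\omega_j\}}\big|\widehat{\Delta_b^x}(\vartheta)\big|^2 .
$$
Finally, put $q_{b,0}=mn$, and for a tone put $q_{b,j}=|\sum_{t=1}^n\ell_t(1)e^{-\mathrm i\omega_jt}|^2$, the sum being over block $b$. The proofs of the next three lemmas are deferred to Section 3.3.

**Lemma 4.** *If block $b$ uses a usable channel $j$, then $|Z|\le28n|\alpha_j|$. Conditionally on $\mathcal F_b$, $j$, $\hat c$, $I$ and $J$,*
$$
\mathbb E Z=\alpha_j\big(L_b(I)-L_b(J)\big),\qquad
\mathbb E|Z/\alpha_j|^2=O\big(n+q_{b,j}+\mathcal E_{b,j}(I)+\mathcal E_{b,j}(J)\big).
$$

**Lemma 5.** *Given the frequencies, there is an event $\mathcal G$ of probability at least $1-1/T$ on which the following hold for every tracked $\nu$.*

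1. $\big|\sum_{b<\tau}\langle\nu_b-e_1,L_b\rangle\big|=O(T^{0.7})$.
2. $\sum_{b<\tau}\sum_x\nu_b(x)|\widehat{\Delta_b^x}(\vartheta)|^2\le2T$ *for every* $\vartheta$.
3. *If the test fires, then $\hat A=AB$ for a matrix $B$ with $\|B-\mathrm{Id}\|\le1/10$. Here $A=(a_{m+i-s})_{i\le m,\,s\le2m}$, with $a_j=0$ outside $0\le j\le m$.*

**Lemma 6.** *If the conclusion of part 3 holds, then the conditional expectation of $\sum(v_t-\ell_t(x^*))$ over the second stage is at most $O(\sqrt{(k+m\log k)T}+km^4)$.*

*Proof of Theorem 1.* By (1) and Lemmas 5 and 6, it suffices to bound the contribution of the blocks $b<\tau$ by $O(\beta)$. Indeed, failure of $\mathcal G$ adds $O(1)$ to the second stage, and at most $2n$ rounds are left over if the test never fires.

*Choosing a learner.* Let $Q_j=T^{-1}\sum_{b\le N}q_{b,j}$, and let $Q$ be the smallest $Q_j$ among the usable channels. Then $Q\le Q_0\le m$. For a tone, Parseval's identity gives $\mathbb EQ_j\le1$.

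Each root of $P$ excludes at most a $1/m^2$ fraction of the circle, so a tone is unusable with probability at most $1/m$. For $1\le s<m$, independence and Markov's inequality give
$$
\mathbb P(Q>s)\le(1/m+1/s)^3\le8/s^3 .
$$
Hence $\mathbb EQ^2\le17$.

Now condition on the frequencies. Let $j$ attain $Q$, choose $\xi$ with $\mathrm{Re}(\bar\xi\alpha_j)\ge|\alpha_j|/\sqrt2$, and put $c=(j,\xi)$. We will prove the bound $O(\beta(1+Q)^2)$, whose expectation is $O(\beta)$.

*Decomposing the regret.* In a comparison, every action played has marginal law $\pi_b$. In a survey, its law is a fixed mixture of $e_1$ and the tracked distributions. By part 1 of Lemma 5, replacing the latter law by $\pi_b$ changes the expected total by $O(\gamma T^{0.7})$. The same holds for replacing $\bar p_b^c$ by $p_b^c$. The quantity to be bounded is therefore
$$
\mathbb E\sum_{b<\tau}\langle\pi_b-\bar p_b^c,L_b\rangle+\mathbb E\sum_{b<\tau}\langle p_b^c-e_{x^*},L_b\rangle+O(T^{0.45}).\tag{2}
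$$

For a usable channel $j'$, let $V_{b,j'}(x)$ be the expectation of $|Z/\alpha_{j'}|^2$ given $\mathcal F_b$, the use of channel $j'$, and $I=x$. Since $J\sim\pi_b$ and $\pi$ is tracked, Lemma 4 and part 2 of Lemma 5 show that, on $\mathcal G$,
$$
\sum_{b<\tau}\langle\nu_b,V_{b,j'}\rangle=O\big((1+Q_{j'})T\big)\qquad\text{for every tracked }\nu.\tag{3}
$$
Off $\mathcal G$ this sum is $O(nT)$. Its terms are nonnegative, so (3) also holds for the blocks of a single copy. From here on we fix one copy, and all sums range over its blocks $b<\tau$. Let $\rho=\max_b1/w_b(c)$.

*The master.* Put $\lambda=(1-\gamma)/4$. The master's vector satisfies
$$
\mathbb E[g_b(c')\mid\mathcal F_b]=\lambda\langle\bar p_b^{c'}-\pi_b,L_b\rangle,\qquad
\mathbb E[w_b(c')^{5/3}g_b(c')^2\mid\mathcal F_b]\le\langle\bar p_b^{c'},V_{b,0}\rangle .
$$
Lemma 3 applies because $28nT^{1/3}\le\beta$. Each $\bar p^{c'}$ is a fixed mixture of two tracked sequences. By (3), the quadratic term in Lemma 3 has expectation $O(mT/\beta)=O(\beta)$. Replacing the comparator $y$ by $e_c$ costs $O(1)$. Dividing by $\lambda$, we obtain
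$$
\mathbb E\sum_b\langle\pi_b-\bar p_b^c,L_b\rangle\le O(\beta)-2\beta\,\mathbb E\rho^{2/3}.\tag{4}
$$

*The learner.* The vector given to learner $c$ satisfies
$$
\mathbb E[g_b(x)\mid\mathcal F_b]=\lambda\,\mathrm{Re}(\bar\xi\alpha_j)\big(L_b(x)-\langle\pi_b,L_b\rangle\big),\qquad
\|g_b\|_\infty\le28nk|\alpha_j|/\gamma .
$$
Define $M_b=w_b(c)\sum_xp_b^c(x)^{3/2}g_b(x)^2/|\alpha_j|^2$. Lemma 2 gives
$$
\mathbb E\sum_b\langle p_b^c-e_{x^*},L_b\rangle\le O\Big(\mathbb E\Big[\Big(\sqrt k\,\rho\sum_bM_b\Big)^{1/2}\wedge T\Big]\Big)+O(T^{0.3}).
$$
The minimum with $T$ is allowed because the bound on $\|g_b\|_\infty$ implies $s_B\le|\alpha_j|T$.

Since $\pi_b\ge w_b(c)p_b^c/2$, we have $M_b\le2\sqrt{p_b^c(I)}\,|Z/\alpha_j|^2/\pi_b(I)$ when channel $j$ is used. Otherwise $M_b=0$. Consequently,
$$
0\le M_b\le T^{0.3},\qquad\mathbb E[M_b\mid\mathcal F_b]\le2\sqrt k\,\langle\tilde p_b^c,V_{b,j}\rangle .
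$$
By Azuma's inequality and (3), we have $\sum_bM_b=O(\sqrt k(1+Q)T)$ except with probability $2/T$. Thus
$$
\begin{aligned}
\mathbb E\sum_b\langle p_b^c-e_{x^*},L_b\rangle
&\le O\big(\sqrt{kT(1+Q)}\;\mathbb E\sqrt\rho\big)+O(T^{0.3})\\
&\le2\beta\,\mathbb E\rho^{2/3}+O\big(\beta(1+Q)^2\big).
\end{aligned}\tag{5}
$$
The last step is Young's inequality with exponents $4/3$ and $4$.

The terms involving $\rho$ in (4) and (5) cancel. Summing over the three copies bounds (2) by $O(\beta(1+Q)^2)$, as required. ∎

### 3.3 Technical Proofs

*Proof of Lemma 4.* By $(\star)$, we may also condition on the values in the adjacent blocks.

Consider the slow channel. In the $l$th inner sum, each value of segment $l$ has coefficient one, and all other values come from the two neighboring segments. The $l$th term of $Z$ therefore has mean $\sum_{t\in\text{segment }l}\Delta_t$. Each term is bounded by $4m$, and terms at distance at least three are independent. Hence
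$$
\mathbb EZ=\widehat\Delta(0),\qquad|Z|\le4n,\qquad\operatorname{Var}Z\le80mn .
$$
Since $\Delta=\Delta_b^I-\Delta_b^J$, the claims follow.

Now consider a usable tone, and write $\omega=\omega_j$, $\alpha=\alpha_j$ and $\sigma=e^{-\mathrm i\omega}$. The gain may be exponentially small in $m$, so we must show that stronger frequencies do not leak into $Z$. Define
$$
\Theta(\zeta)=\sum_l\Theta_l\zeta^l=U(\zeta)^mP(\sigma\zeta)/P(\sigma).
$$
Then $\Theta(1)=1$ and $\deg\Theta\le m^4$, and
$$
\sum_lh_l\sigma^{t-l}Y_{t-l}=\alpha\sum_l\Theta_l\sigma^{t-l}v_{t-l}.
$$
Pair each root $r$ of $P$ with one factor of $U$:
$$
U(\zeta)\,\frac{\sigma\zeta-r}{\sigma-r}=U(\zeta)+\frac{\sigma}{\sigma-r}\cdot\frac{\zeta^{m^3}-1}{m^3}.
$$
Since $|\sigma-r|\ge2/m^2$, the coefficients of this polynomial have $\ell_1$ norm at most $1+1/m$. Unpaired factors of $U$ have norm one. Thus $\sum_l|\Theta_l|\le(1+1/m)^m<3$.

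When we sum over $1\le t\le n+m^4$, each $\sigma^sv_s$ with $1\le s\le n$ receives coefficient $\Theta(1)=1$. At most $2m^4$ other values appear, all from the adjacent blocks. Their total contribution $\eta$ is fixed under our conditioning and satisfies $|\eta|\le6m^4=6\sqrt n$. This gives $|Z/\alpha|\le28n$.

Write $\vartheta_t=\omega t+\varphi$. The identity $2e^{-\mathrm i\vartheta}\cos\vartheta=1+e^{-2\mathrm i\vartheta}$ yields
$$
\frac Z\alpha=\widehat\Delta(0)+e^{-2\mathrm i\varphi}\widehat\Delta(2\omega)+4e^{-\mathrm i\varphi}\big(\widehat\mu(\omega)+\eta\big)+2\sum_{t=1}^ne^{-\mathrm i\vartheta_t}(S_t-\cos\vartheta_t)\Delta_t .
$$
The last three terms have mean zero, and the last one has second moment at most $4n$. Substituting $\Delta=\Delta_b^I-\Delta_b^J$ and $\mu=\ell(1)+(\Delta_b^I+\Delta_b^J)/2$ gives the second moment bound. ∎

*Proof of Lemma 5.* Fix $(\nu,u)$. For $-2m\le l\le u+2m$, define $\kappa_l$ like $y_l$, but with the unobserved $v_{t+l}$ in place of $Y_{t+l}$. Then, exactly,
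$$
y_l=\sum_ja_j\kappa_{l-j}.\tag{6}
$$
So the sampling error passes through the filter together with the signal. This is what makes the error in part 3 multiplicative.

Define
$$
c_{b,0}(x)=\sum_{t=1}^n\Delta^x_{b,t},\qquad c_{b,u}(x)=\sum_{t=1}^{n-u}\Delta^x_{b,t}\Delta^x_{b,t+u}\quad(u\ge1).
$$
In a survey, condition on $I$ and, using $(\star)$, on the adjacent values. Then $\Sigma$ equals $\frac12\sum_tS_t\Delta_t$ plus a constant. For $u\ge1$, the coefficient of the monomial $S_tS_{t+u}$ in $\Sigma v_{t+l}$ is $\frac14\Delta_t\Delta_{t+u}$ if $l\in\{0,u\}$, and zero otherwise. Therefore
$$
\mathbb E\sum_{t=1}^{n-u}W_{u,t}v_{t+l}=\tfrac14c_{b,u}(I)\,(\mathbf 1_{l=0}+\mathbf 1_{l=u}).
$$
The same formula holds for $u=0$. Put
$$
\Gamma=\frac\gamma{136}\sum_b\langle\nu_b,c_{b,u}\rangle ,
$$
where the sum covers the same blocks as $\kappa_l$.

The difference $\kappa_l-\Gamma(\mathbf 1_{l=0}+\mathbf 1_{l=u})$ is a sum of three martingales, one for each residue of $b$ modulo three. Their increments are bounded by $4n^2$, and their predictable variances are at most $4n^3\gamma T$. By the inequality of Freedman (1975), a martingale with increments bounded by $r$ and predictable variance at most $V$ stays within $O(\sqrt{V\log(2/\delta)}+r\log(2/\delta))$ of zero with probability $1-\delta$.

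A union bound now gives an event $\mathcal G$ of probability at least $1-1/T$ on which, at all times and for all $\nu,u,l$,
$$
\big|\kappa_l-\Gamma(\mathbf 1_{l=0}+\mathbf 1_{l=u})\big|\le T^{0.4}.\tag{7}
$$
Together with (6) and $\sum_ja_j=1$, this implies $|\hat\Gamma-\Gamma|\le nT^{0.4}$.

The test did not fire at the start of block $\tau-1$, when the sums covered the blocks up to $\tau-3$. At that time $|\Gamma|\le2T^{0.45}$. Allowing for two more blocks, we get
$$
\Big|\sum_{b<\tau}\langle\nu_b,c_{b,u}\rangle\Big|=O(T^{0.7})\qquad(0\le u<n).
$$
The case $u=0$ is part 1. For part 2, use
$$
|\widehat{\Delta_b^x}(\vartheta)|^2\le n+2\sum_{u=1}^{n-1}c_{b,u}(x)\cos(u\vartheta).
$$
Averaging and summing gives $T+O(nT^{0.7})\le2T$.

For part 3, take the pair that fired and let $K=(\kappa_{s-s'})_{s,s'\le2m}$. By (6), the matrix $(y_{m+i-s})$ equals $AK$. Hence $\hat A=AB$ with $B=\hat\Gamma^{-1}K(\mathrm{Id}+H^u)^{-1}$. By (7),
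$$
\|K-\Gamma(\mathrm{Id}+H^u)\|\le2mT^{0.4}.
$$
Since $H$ is nilpotent, $\|(\mathrm{Id}+H^u)^{-1}\|\le2m$. Therefore $\|B-\mathrm{Id}\|\le(n+4m^2)T^{0.4}/T^{0.45}\le1/10$. ∎

*Proof of Lemma 6.* The matrix $A$ maps any $2m$ consecutive values to the last $m$ losses of the same window. Its rows are shifts of a nonzero vector, so it has rank $m$. Thus $\Pi=\hat A^+\hat A$ is an orthogonal projection of rank $m$.

Let $M=\hat A^+A=\Pi B^{-1}$. Since $\|B^{-1}-\mathrm{Id}\|\le1/9$, we have $\|M\|\le2$ and $\operatorname{tr}M\ge8m/9$. No condition number of $A$ enters these bounds. The decoded value is
$$
z_t=\sum_{|l|<2m}\theta_lv_{t+l},\qquad\theta_l=\frac1{2m}\sum_sM_{s,s+l}.
$$
Hence $\theta_0\ge4/9$, $|\theta_l|\le2$ and $|z_t|\le8m$. Each round lies in $2m$ windows, so Jensen's inequality gives
$$
\sum_tz_t^2\le\frac1{2m}\sum_{\text{windows}}\|Mv_{\text{window}}\|^2\le4T.\tag{8}
$$

Discard the last $O(m)$ rounds, so that every block under consideration has a full successor. Each $z_t$ involves only its own block and the adjacent ones, so $(\star)$ holds in this stage too.

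Condition on the past of a block with distribution $p$ and total values $L$. Each action in the block is independent of all other actions that enter its decoded values. Thus $\mathbb EG(x)$ equals $\theta_0L(x)$ plus a term that does not depend on $x$.

Overwriting one or two actions changes $z_t$ by at most $4$. So the conditional second moment of $z_t$, given any one or two actions of the block, is at most $V_t=2\mathbb Ez_t^2+32$. Expanding $G(x)^2$ into diagonal and off-diagonal terms gives
$$
\mathbb EG(x)^2\le\Big(\frac1{p(x)}+2m\Big)\sum_{t\in\text{block}}V_t .
$$
By (8), the expected sum of all the $V_t$ is at most $40T$.

The regularizer satisfies
$$
\frac1{\psi''(s)}\le\min\Big\{\frac{s^{3/2}}{\sqrt T},\ s\sqrt{\frac{\log k}{mT}}\Big\}.
$$
Since $|G(x)|\le16m^2/p(x)$, the chosen floor ensures the hypothesis of Lemma 1. In that lemma,
$$
\Psi(y)-\Psi(p_1)\le4\sqrt{kT}+\sqrt{mT\log k},
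$$
and the quadratic term has expectation at most $80T\big(\sqrt{k/T}+2\sqrt{m\log k/T}\big)$. Moving the comparator $e_{x^*}$ above the floor costs $O(km^4)$. Summing over the three copies and dividing by $\theta_0$ completes the proof. ∎

## 4 Unknown Coefficients Can Cost a Full Delay

Taking $a_m=1$ already shows that the leading term in Theorem 1 is optimal. That example is equally hard for an informed player. We now show that the same lower bound holds when an informed player faces no delay at all.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $T\ge(km)^C$. For every blind strategy there are values and coefficients $a_0,\dots,a_m>0$ for which*
$$
\mathbb E[R]\ge c\sqrt{(k+m\log k)T}.
$$

We use the standard lower bound for delayed bandits (Auer et al., 2002; Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2016). For horizons $T'$ in this range, some distribution on $\{0,1\}$-valued loss tables forces expected regret $\Omega(\sqrt{(k+m\log k)T'})$ on every player who sees each of his losses $m$ rounds late.

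*Proof.* Draw such a table $\lambda_t(x)$ for the rounds $m<t\le T-m$, and put $\lambda_t\equiv0$ on the other rounds. Independently draw $U_1,\dots,U_T$ uniformly from $[1/4,1/2]$ and $\xi_0,\dots,\xi_{m-1}$ uniformly from $[1,2]$. For a small $\delta>0$, depending on $k,m,T$, set
$$
\ell_t(x)=U_t+\tfrac12\lambda_t(x),\qquad a_j=\delta\xi_j\ \ (j<m),\qquad a_m=\tfrac12 .
$$
Then $R$ is at least a quarter of the regret on the table $\lambda$, minus $\delta mT$.

Define a modified feedback by $Y_t'=Y_t$ for $t\le m$ and $Y'_t=v_{t-m}/2$ for $t>m$. A player of the delayed bandit game can simulate $Y'$ by drawing $U$ and $\xi$ himself. So the lower bound applies to any strategy that is fed $Y'$. It remains to show that the strategy behaves almost identically when it is fed $Y$.

Fix $\lambda$, a sequence of actions $x_{1:T}$, and $U_{T-m+1},\dots,U_T$. The vector
$$
(Y_1/\delta,\dots,Y_m/\delta,Y_{m+1},\dots,Y_T)
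$$
is a polynomial function $\Phi_\delta=\Phi_0+\delta\Phi'$ of $(\xi,U_1,\dots,U_{T-m})$, which is uniform on a box in $\mathbb R^T$. The map $\Phi_0$ produces the corresponding vector for $Y'$.

The map $\Phi_0$ is a diffeomorphism on a neighborhood of the box. Indeed, its last $T-m$ coordinates determine $U_1,\dots,U_{T-m}$. Its first $m$ coordinates then determine $\xi$ through a triangular system with diagonal $v_1\ge1/4$.

For small $\delta$, the map $\Phi_\delta$ is therefore also a diffeomorphism near the box. As $\delta\to0$, the densities of the images converge almost everywhere, and hence in total variation by Scheffé's lemma. By dominated convergence, this persists after averaging over $U_{T-m+1},\dots,U_T$. There are finitely many pairs $(\lambda,x_{1:T})$. We may thus choose $\delta\le1/(mT)$ so that the distance is at most $k^{-T}/T$ for all of them.

Fix the player's random bits. The probability that he plays $x_{1:T}$ is the probability of a fixed set of feedback sequences, computed with the actions fixed at $x_{1:T}$. So, for every $\lambda$, the laws of his actions under $Y$ and $Y'$ are within $1/T$ in total variation. The two expected regrets differ by $O(1)$. Some realization of the coefficients and values therefore satisfies the claimed bound. ∎

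## 5 Conclusion

We determined, up to constant factors, the long-horizon minimax regret of linear composite losses with hidden coefficients. The factor $\sqrt m$ in the regret of anonymous feedback depends on the adversary's freedom to spread different values in different ways. With a single unknown profile, memory costs no more than delay. The strategy identifies the profile only when the values make this possible, and otherwise succeeds without it.

The exponent of the additive polynomial in Theorem 1 is large, and we did not optimize it. The minimax regret at short horizons, such as $T\approx km$, remains open.
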